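# Linear graph auto-encoders are optimal link predictors on sparse geometric graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph auto-encoders often predict missing links as well as nonlinear ones. Klepper and von Luxburg compared the two at the level of the training loss and conjectured that generalization comes from the node features rather than from the nonlinearity. We prove a corresponding statement about the test loss. Our data model follows their experiments: the graph thresholds inner products of random points on a sphere, and the features are partially aligned with these points. For bounded average degree and logarithmic dimension, we determine to leading order the best test loss of *any* algorithm, and we show that linear encoders attain it. The comparison also holds depth by depth: no nonlinear network beats an explicit linear encoder of the same depth. Finally, we determine when the features suffice. Encoders of bounded depth fall short exactly if the features miss a positive fraction of the latent directions and the graph is above a sharp threshold. In that case the missing features can be computed in polynomial time, after which a linear encoder is optimal again.

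## 1 Introduction

A graph auto-encoder (GAE) maps each node to a vector and predicts edges from pairs of these vectors. The original encoder is a graph convolutional network (GCN) with relu activations (Kipf and Welling, 2016). Salha et al. (2020) found that a linear encoder usually does just as well. Klepper and von Luxburg (2022) proved that every embedding produced by the relu encoder is also produced by a featureless linear one. They stress that this says nothing about held-out edges. Based on experiments with random geometric graphs, they conjecture that the useful inductive bias lies in the features and in their alignment with the graph. Can a nonlinear encoder predict links better on such graphs? Can any algorithm?

Existing theory does not answer these questions. Chung et al. (2024) show that a linear network estimates edge probabilities consistently in graphon models with growing degrees. Optimality has mostly been studied for node classification in block models, where the Bayes rule is nonlinear (Wei et al., 2022; Baranwal et al., 2023; Baranwal, 2026). Linear rules arise if the features are assumed to form a Gaussian field on a given graph (Jia and Benson, 2022), but such a model does not describe where the edges are. In spherical geometric graphs with $n$ nodes and density $p$, the latent inner products can be estimated when the degree is large and the dimension is well below $np\log(1/p)$ (Li and Schramm, 2023; Fernandez and Zhu, 2026). Consistent estimation is impossible once the dimension reaches this order (Mao and Zhang, 2024). We work at this critical order and compute the optimum.

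**Contributions:** (1) We prove that, at every depth, an explicit linear encoder ranks almost every test edge as well as any nonlinear auto-encoder, up to a factor $n^{o(1)}$. (2) We compute the optimal test loss over all algorithms and show that linear encoders come arbitrarily close to it in polynomial time. Spectral features have to be added only when the given features miss directions that the graph reveals. (3) We compute the cost of misaligned features. For graphs without features, this gives a sharp threshold for link prediction.

We use several known ideas. The encoder is Gaussian belief propagation (Weiss and Freeman, 2001), which Rosenhoover and Zhang (2025) have used as a network layer. The threshold on trees goes back to Kesten and Stigum (1966); see Mossel et al. (2013) and Eldan et al. (2022) for Gaussian and geometric versions. Revealing the boundary of a neighborhood follows Mossel et al. (2015) and, for geometric graphs, Liu et al. (2022). Sums over self-avoiding paths (Massoulié, 2014; Hopkins and Steurer, 2017) and their local refinement (Mossel et al., 2016) come from community detection. The new steps are a comparison of hard thresholds with Gaussian edges that controls the rare events deciding a rank, and a path count for dependent edges.

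## 2 Preliminaries

We consider $n$ nodes with independent positions $\xi_k\sim N(0,I_g)$ and directions $u_k=\xi_k/|\xi_k|$. Two nodes are *close* if $\langle u_k,u_{k'}\rangle\ge\tau_n$, and $p$ denotes the probability of this event. Every pair has an independent coin that shows heads with a fixed probability $\theta\in(0,1)$. A close pair is a *training edge* on heads and a *test edge* on tails. The training graph has adjacency matrix $A$, and all distances and balls refer to this graph. The feature matrix $X\in\mathbb R^{n\times g}$ has entries

$$x_{kl}=\sqrt{\alpha_l}\,\xi_{kl}+\sqrt{1-\alpha_l}\,\eta_{kl},\tag{1}$$

with independent standard Gaussian noise $\eta_{kl}$. We call $\alpha_l\in[0,1]$ the *alignment* of column $l$. The overlap experiment of Klepper and von Luxburg corresponds to $\alpha_l\in\{0,1\}$. All model parameters are known.

**Link prediction.** A *predictor* computes a score matrix $S$ from $(A,X)$ in an arbitrary, possibly randomized way. The rank of $j$ among the candidates for $i$ is

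$$\operatorname{rk}(i,j)=\#\{k\ne i: S_{ik}\ge S_{ij}\}.$$

Let $(i,j)$ be a uniformly random ordered pair of distinct nodes, and let $\mathbb P_*$ be the law conditioned on $ij$ being a test edge. The *test loss* is

$$L(S)=\mathbb E_*\log_n\operatorname{rk}(i,j)\in[0,1].$$

Random guessing has loss $1-o(1)$. The loss is tied to both usual criteria. First, $\operatorname{rk}(i,j)/n$ is essentially the AUC error of the edge $ij$. Second, a distribution on candidates gives mass at most $1/r$ to a node of rank $r$, and the masses $1/(r(1+\log n))$ sum to at most one. So the optimal value of $L\log n$ is the optimal cross-entropy for the missing endpoint, up to $O(\log\log n)$.

**Graph auto-encoders.** In an auto-encoder of *depth* $t$, the embedding of node $k$ is an arbitrary function of the features within distance $t$ of $k$ and of the graph within some fixed radius $r_0$. The score $S_{ik}$ is an arbitrary function of the two embeddings. Both functions may depend on $n$ but not on the sample. This covers $t$-layer GCNs and attention networks of any width, with any decoder.

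**A Gaussian model on trees.** Fix $\rho\in(0,1)$ and put $\kappa=1-\rho^2$. On a tree with root $o$, write $|k|$ for the depth of $k$ and $k^-$ for its parent. Let $\xi_o\sim N(0,1)$ and $\xi_k=\rho\xi_{k^-}+\sqrt\kappa\,\zeta_k$ with independent standard Gaussians $\zeta_k$. Add scalar features of alignment $\alpha$ as in (1). Define

$$z^t=\mathbb E[\xi_o\mid x_k,\ |k|\le t],\qquad \bar z^t=\mathbb E[\xi_o\mid x_k,\ |k|<t;\ \ \xi_k,\ |k|=t].$$

Both are linear in the observations. Let $v^t(\alpha)$ and $\bar v^t(\alpha)$ be their variances, which depend on the tree. The Markov property gives $v^t\le v^{t+1}\le\bar v^{t+1}\le\bar v^t$, and we put $v^*=\lim_t\bar v^t$. For a forest $F$, let $Q_F$ be the law of $g$ independent copies of this model with alignments $\alpha_1,\dots,\alpha_g$.

**The linear auto-encoder.** For a feature column $x$ of alignment $\alpha<1$, we pass the messages

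$$h^{t}_{k\to i}=\frac{\alpha}{1-\alpha}+\sum_{k'\sim k,\ k'\ne i}\frac{\rho^2h^{t-1}_{k'\to k}}{1+\kappa h^{t-1}_{k'\to k}},\qquad y^{t}_{k\to i}=\frac{\sqrt\alpha\,x_k}{1-\alpha}+\sum_{k'\sim k,\ k'\ne i}\frac{\rho\,y^{t-1}_{k'\to k}}{1+\kappa h^{t-1}_{k'\to k}},\tag{2}$$

where the sums are omitted for $t=0$. Define $h_k^t,y_k^t$ in the same way without excluding a neighbor, and output $z_k=y_k^t/(1+h_k^t)$ and $v_k=h^t_k/(1+h^t_k)$. For $\alpha=1$, output $z_k=x_k$ and $v_k=1$.

On a tree, the likelihood of a subtree is proportional to $\exp(y\xi-h\xi^2/2)$ as a function of its root, so (2) computes $z^t$ and $v^t$. Starting from $h^0=\infty$ gives $\bar v^t$. The numbers $h$ depend only on the graph. The embedding therefore has the form

$$Z=\sum_\alpha F_\alpha(A)\,X\,W_\alpha\in\mathbb R^{n\times g},$$

where $F_\alpha(A)$ is a diffusion matrix and $W_\alpha$ selects the columns of alignment $\alpha$. From now on $z_k,v_k\in\mathbb R^g$ collect all columns.

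The decoder is a weighted inner product with offsets, $S_{ik}=\Psi(z_i,v_i;z_k,v_k)$, where

$$\Psi(z,v;z',v')=\sum_{l=1}^g\left[\frac{2\rho z_lz_l'-\rho^2(v_l'z_l^2+v_lz_l'^2)}{2(1-\rho^2v_lv_l')}-\frac12\log(1-\rho^2v_lv_l')\right].$$

Candidates with $|z_k|>2\sqrt g$ get the score $-\infty$. We need three properties of $\Psi$.

* **(P1)** If $z\sim N(0,\operatorname{diag}v)$, then $\mathbb Ee^{\Psi}=1$ for all fixed $z'$ and $v'\in[0,1]^g$. Indeed, the $l$-th factor of $e^\Psi$ is the density of $N(\rho v_lz'_l,\,v_l(1-\rho^2v_lv_l'))$ relative to $N(0,v_l)$.
* **(P2)** Join the roots of two trees by an edge and sample from $Q$. Let $Y_1,Y_2$ be observations of either of the above kinds in the two trees. Let $z,z'$ be the corresponding estimates, with variances $v,v'$. Then $e^\Psi$ is the density of the law of $(Y_1,Y_2)$ relative to the product of its marginals. This holds because $z$ and $z'$ are sufficient for the two roots and $\mathbb Ez_lz_l'=\rho v_lv_l'$.
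* **(P3)** In the setting of (P2), $\Psi$ has mean $-\frac12\sum_l\log(1-\rho^2v_lv_l')$. By Bernstein's inequality, it deviates from its mean by $\epsilon g$ with probability $e^{-\Omega(g)}$.

## 3 Nonlinear encoders predict links no better than linear encoders

We compare the linear auto-encoder with all auto-encoders of the same depth, and we bound what any predictor can do. Throughout, $n\to\infty$ under the following assumptions.

**Assumption 1.** The training graph is sparse: $\theta p=c/n$ for a constant $c>0$.

**Assumption 2.** The dimension is logarithmic: $g/\log n\to\gamma\in(0,\infty)$.

**Assumption 3.** The $\alpha_l$ lie in a fixed finite set, and their frequencies converge to a distribution $\mu$.

* Assumption 1 reflects the small degrees of the usual citation benchmarks.
* Assumption 2 is the scale at which the graph and the features carry comparable information. The neighbors of a node take order $\log n$ bits to describe, and its position has $g$ coordinates.
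* Assumption 3 allows perfect, noisy and useless columns in any proportions.

For fixed $b\in(0,1)$, the standard estimate for spherical caps is

$$\mathbb P(\langle u_1,u_2\rangle\ge b)=(1-b^2)^{g/2+o(g)}.\tag{3}$$

Hence $\tau_n\to\rho:=\sqrt{1-e^{-2/\gamma}}$. We use this $\rho$ in the tree model, so that $\kappa^{-g/2}=n^{1+o(1)}$. We put

$$\lambda=c\rho^2,\qquad J(v,v')=\sum_\alpha\mu(\alpha)\,\frac{\log(1-\rho^2v(\alpha)v'(\alpha))}{\log(1-\rho^2)}\in[0,1].$$

The mean in (P3) is $(J+o(1))\log n$. For two independent Galton–Watson trees $T,T'$ with Poisson$(c)$ offspring, define

$$L_t=1-\mathbb EJ(v^t_T,v^t_{T'}),\qquad L^*=1-\mathbb EJ(v^*_T,v^*_{T'}).$$

Call a node *typical* if $\big||\xi_k|^2/g-1\big|\le g^{-1/4}$. The first lemma is routine and is proved in Appendix A.

**Lemma 1.** *With probability $1-n^{-\omega(1)}$, every node is close to at most $\log n$ others. For any fixed radius, with high $\mathbb P_*$-probability the balls around $i$ and $j$ are disjoint trees of typical nodes. Their shapes converge in law to the corresponding balls of $T$ and $T'$.*

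When the $t$-ball of $k$ is a tree, we write $z_k^t,\bar z_k^t,v_k^t,\bar v_k^t$ for the tree formulas evaluated on this ball. The positions in the ball are not Gaussian, because the edges impose hard constraints. The next lemma shows that this costs only a subpolynomial factor.

**Lemma 2 (Gaussian comparison).** *Let $F$ be a forest with $m$ edges on a set $V$ of boundedly many nodes. Then, as measures,*

$$\mathbb P\big(\text{all edges of }F\text{ are close},\ V\text{ is typical},\ (\xi_k,x_k)_{k\in V}\in\cdot\,\big)\le p^m n^{o(1)}Q_F(\cdot).$$

*In particular, fix shapes for the balls around $i$ and $j$, and an event that has $Q$-probability $e^{-\Omega(g)}$ on the joined tree. The $\mathbb P_*$-probability that the shapes and the event both occur tends to zero.*

*Proof.* Relative to independent positions, $Q_F$ has one density factor for each edge, namely

$$\kappa^{-g/2}\exp\left(\frac{2\rho\langle\xi,\xi'\rangle-\rho^2(|\xi|^2+|\xi'|^2)}{2\kappa}\right).$$

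For a close pair of typical nodes, $\langle\xi,\xi'\rangle\ge(\rho-o(1))g$. The factor is then at least $n^{1-o(1)}=n^{-o(1)}/p$, which proves the inequality. For the second statement, apply it to the joined tree, say with $m+1$ edges. Sum over the at most $n^m$ labelings of the nodes other than $i,j$, divide by $(1-\theta)p$, and use Lemma 1 for typicality. ∎

**Theorem 3 (Limits of link prediction).** *Fix $t\ge0$ and $\epsilon>0$.*

1. *For every predictor, with high $\mathbb P_*$-probability, $\log_n\operatorname{rk}(i,j)\ge1-J(\bar v^t_i,\bar v^t_j)-\epsilon$. Hence $\liminf L(S)\ge L^*$.*
2. *For every auto-encoder of depth $t$, with high $\mathbb P_*$-probability, $\log_n\operatorname{rk}(i,j)\ge1-J(v^t_i,v^t_j)-\epsilon$. Hence $\liminf L(S)\ge L_t$.*

The idea is that only a fraction $K/n$ of all pairs can have rank at most $K$, while being a test edge multiplies the likelihood of the data by at most about $n^J$.

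*Proof.* Part 1 is trivial for $t=0$. Otherwise put $D=t$ in Part 1, and put $D=\max(t,r_0)+1$ in Part 2. By Lemma 1, it suffices to work on the event that the $D$-balls of $i,j$ are disjoint copies of two fixed finite trees and consist of typical nodes. These trees determine the value $J$ in the statement. Put $K=n^{1-J-\epsilon}$. We may assume $K\ge1$.

*Step 1: isolating the two trees.* A *placement* is a pair $T_1,T_2$ of disjoint labeled copies of the two trees. Let $V$ be its node set and $m$ its number of edges. There are at most $n(n-1)n^m$ placements. Call the nodes of depth less than $D$ *inner*. Let $\mathcal T$ be the event that the training edges meeting an inner node are exactly the edges of $T_1$ and $T_2$. For given roots, different placements give disjoint events.

Let $Y_a$ be the observations in $T_a$ that define $\bar z^t$ (Part 1) or $z^t$ (Part 2). Let $\omega$ consist of the positions and features outside $V$, the coins of all pairs without an inner node, and the randomness of the predictor. In Part 1, it also contains the noise $\eta_k$ of the nodes of depth $D$. We define an event $B$ in terms of $(Y_1,Y_2,\omega)$.

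* In Part 1, on $\mathcal T$ the whole input $(A,X)$ is a function of $(Y_1,Y_2,\omega)$. Let $B$ be the event that the pair of roots has rank at most $K$ for this input.
* In Part 2, on $\mathcal T$ the embeddings of the roots are functions of $Y_1$ and $Y_2$. Embed the nodes outside $V$ using the graph with $V$ deleted, which depends only on $\omega$. Put $K_0=|V|(1+\log n)^D$. Let $B$ be the event that at most $K+K_0$ of these nodes score at least as high as the second root, as candidates for the first.

If all degrees are at most $\log n$, deleting $V$ affects at most $K_0$ candidates. In both parts, on $\mathcal T$, rank at most $K$ then implies $B$, and $B$ implies rank at most $K+2K_0$. Each node has at most $K+2K_0$ candidates of such a rank. Therefore

$$\sum_{\text{placements}}\mathbb P(\mathcal T\cap B)\le n^{1+o(1)}K.\tag{4}$$

*Step 2: comparing measures.* Fix a placement and $\omega$. Let $\psi(\xi)$ be $1-\theta$ raised to the number of nodes outside $V$ that are close to $\xi$. Define measures

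$$\nu_a(\cdot)=\mathbb E\Big[\mathbf 1\{Y_a\in\cdot\}\prod_{e\in T_a}\frac{\mathbf 1\{e\text{ close}\}}{p}\prod_{k\in T_a\text{ inner}}\psi(\xi_k)\ \Big|\ \omega\Big],\qquad a=1,2.$$

The only conditions in $\mathcal T$ not accounted for here concern non-tree pairs within $V$. Given the positions, they hold with probability between $(1-\theta)^{|V|^2}$ and $1$. Hence

$$\mathbb P\big(\mathcal T,\ (Y_1,Y_2)\in\cdot\mid\omega\big)\ge(1-\theta)^{|V|^2}(c/n)^m\,\nu_1\otimes\nu_2.\tag{5}$$

On $\mathcal T$, the roots form a test edge exactly if they are close. Put

$$\pi(\cdot)=p^{-1}(c/n)^{-m}\,\mathbb P\big(\mathcal T,\text{ roots close},\ V\text{ typical},\ (Y_1,Y_2)\in\cdot\mid\omega\big).$$

Let $q_a$ be the law of $Y_a$ under $Q$. Lemma 2 and (P2) give $\pi\le n^{o(1)}e^\Psi q_1\otimes q_2$. By (P3), the set $\{\Psi>(J+\epsilon/4)\log n\}$ thus has $\pi$-measure $o(1)$.

The $a$-th marginal of $\pi$ is at most $\nu_a$. To see this, drop typicality, the non-tree pairs within $V$, and the factors $\psi$ of the other tree. Then integrate out the other tree, starting from its leaves. Each of its edges, and finally the edge between the roots, contributes exactly $p$. Writing $f_a=d\nu_a/dq_a$, we get

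$$\pi(f_a<n^{-\epsilon/4})\le\nu_a(f_a<n^{-\epsilon/4})\le n^{-\epsilon/4}.$$

Outside these three exceptional sets, $\pi\le n^{J+3\epsilon/4+o(1)}\nu_1\otimes\nu_2$. By (5), uniformly in $\omega$,

$$\pi(B)\le o(1)+n^{J+3\epsilon/4+o(1)}(c/n)^{-m}\,\mathbb P(\mathcal T\cap B\mid\omega).$$

*Step 3: summing.* By (4), the $\mathbb P_*$-probability of the two shapes together with rank at most $K$ is at most

$$o(1)+\frac{(c/n)^m}{n(n-1)(1-\theta)}\sum_{\text{placements}}\mathbb E\,\pi(B)\le o(1)+n^{J+3\epsilon/4+o(1)}\frac Kn=o(1).$$

The bounds on $L(S)$ follow from Lemma 1 and bounded convergence, letting $t\to\infty$ in Part 1. ∎

We prove the matching upper bound in a form that tolerates errors, as needed in Section 4. For each value of $\alpha$, choose either $z^t$ or $\bar z^t$. Call the resulting embedding $z_k^\circ$ and its variances $v_k$. If the ball of $k$ is not a tree, $z_k^\circ$ and $v_k\in[0,1]^g$ are arbitrary.

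**Lemma 4.** *There is a constant $C=C(\gamma)$ such that the following holds for every $t$ and $\delta\in(0,1/2)$. Let $(z_k)$ be any random embedding, decoded by $\Psi$ with the weights $v_k$. With high $\mathbb P_*$-probability, if $|z_i-z_i^\circ|\le\delta\sqrt g$ and $|z_j-z_j^\circ|\le\delta\sqrt g$, then*

$$\log_n\operatorname{rk}(i,j)\le1-J(v_i,v_j)+C\delta.$$

*Proof.* On the set $|z|,|z'|\le2\sqrt g$, moving $z,z'$ by $\delta\sqrt g$ and each entry of $v'$ by $\delta$ changes $\Psi$ by at most $C_1\delta\log n$, with $C_1=C_1(\gamma)$. Fix a net of pairs $(z',v')$ of this precision. It has $e^{O(g)}=n^{O(1)}$ elements.

Fix the shapes $T_1,T_2$ of the two $t$-balls, and with them $v=v_i$ and $J$. Put $I=J-(1+2C_1)\delta$. To each net point attach the set

$$\mathcal C=\{z:\Psi(z,v;z',v')\ge I\log n\}.$$

By (P1), it has measure at most $n^{-I}$ under $N(0,\operatorname{diag}v)$.

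Let $\mathcal V$ be the set of nodes whose ball is a copy of $T_1$ with typical nodes. We claim that, with probability $1-O(n^{-3})$, each $\mathcal C$ contains $z_k^\circ$ for at most $n^{1-I+\delta}$ nodes $k\in\mathcal V$. By Lemma 2, for fixed $r$ the expected number of $r$-tuples of such nodes with disjoint balls is at most $n^{r(1-I)+o(1)}$. If all degrees are at most $\log n$, each ball meets only $n^{o(1)}$ others. A violation of the claim then yields at least $(n^{1-I+\delta}/2)^r$ tuples, which has probability at most $n^{-r\delta+o(1)}$. A union bound with large $r$ proves the claim.

By Lemma 2, (P3) and Gaussian concentration, we may assume that $|z_i^\circ|,|z_j^\circ|\le\frac32\sqrt g$ and $\Psi(z_i^\circ,v_i;z_j^\circ,v_j)\ge(J-\delta)\log n$. If $S_{ik}\ge S_{ij}$, then $z_i^\circ$ lies in the set $\mathcal C_k$ attached to the net point of $(z_k,v_k)$.

By the claim, there are at most $n^{2-I+\delta}$ pairs $(i',k)$ with $i'\in\mathcal V$ and $z^\circ_{i'}\in\mathcal C_k$. So at most $n^{1-\delta}$ nodes $i'$ belong to more than $n^{1-I+2\delta}$ such pairs. These nodes carry at most $n^{1-\delta}\log n$ test edges, while the expected total is of order $n$. Hence $i$ is one of them with $\mathbb P_*$-probability $o(1)$. ∎

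**Theorem 5 (Minimal test loss at every depth).** *The linear auto-encoder of depth $t$ satisfies*

$$\log_n\operatorname{rk}(i,j)=1-J(v_i^t,v_j^t)+o(1)$$

*in $\mathbb P_*$-probability, and its test loss converges to $L_t$. For every auto-encoder $S$ of depth $t$ and every $\epsilon>0$, with high $\mathbb P_*$-probability,*

$$\operatorname{rk}_{\mathrm{lin}}(i,j)\le n^\epsilon\operatorname{rk}_S(i,j).$$

*Proof.* Apply Lemma 4 with $z=z^\circ=z^t$ and arbitrarily small $\delta$, and combine it with Theorem 3, Part 2. ∎

When the informative columns are equally reliable, the decoder reduces to the inner product of normalized embeddings, as used by Ahn and Kim (2021).

**Corollary 6 (The inner product decoder).** *Suppose that all nonzero $\alpha_l$ equal one value $\alpha$ with $\mu(\alpha)>0$. Then $Z=F_\alpha(A)XW_\alpha$, and Theorem 5 holds for the scores $S_{ik}=\langle z_i,z_k\rangle/(|z_i||z_k|)$.*

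*Proof.* Under $Q$, the cosine of $z_i$ and $z_j$ is within $\delta$ of $b=\rho\sqrt{v_i(\alpha)v_j(\alpha)}$, except with probability $e^{-\Omega(g)}$. Repeat the proof of Lemma 4 with a $\delta$-net of unit vectors $z'$ in the informative coordinates and the sets $\{z:\cos(z,z')\ge b-2\delta\}$. By (3), these sets have measure $n^{-J+O(\delta)}$. ∎

**The role of training.** Part 2 of Theorem 3 covers every choice of weights that is independent of the sample, including the weights with the best expected test loss. Weights fitted to the same graph can carry information over long distances. An example is the featureless GAE, which has a weight vector for each node. Such models are covered by Part 1. We next show that linear encoders meet this bound as well.

## 4 The cost of misaligned features

The losses $L_t$ and $L^*$ differ in whether the positions on a distant boundary are known. We show that this knowledge matters only in directions where the features carry no information at all. The reason is that the boundary enters the estimate with small weights.

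**Lemma 7.** *On any locally finite tree, let $a_k$, $|k|=t$, be the coefficients of the positions in $\bar z^t$. Then $\kappa\sum_ka_k^2\le\bar v^{t-1}-\bar v^t$, which tends to zero as $t\to\infty$.*

*Proof.* Substituting $\xi_k=\rho\xi_{k^-}+\sqrt\kappa\zeta_k$ gives $\bar z^t=z'+\sqrt\kappa\sum a_k\zeta_k$, where the $\zeta_k$ are independent of $(z',\xi_o)$. The estimate $z'$ uses only the observations of $\bar z^{t-1}$ and independent noise. Hence

$$1-\bar v^t=\mathbb E(\xi_o-z')^2+\kappa\sum a_k^2\ge1-\bar v^{t-1}+\kappa\sum a_k^2.\qquad∎$$

**Proposition 8 (Any positive alignment is enough).** *If $\alpha>0$, then $v^t(\alpha)\to v^*(\alpha)$ on every locally finite tree.*

*Proof.* Replace each boundary position $\xi_k$ in $\bar z^t$ by $x_k/\sqrt\alpha$. The result uses only features, and its squared error exceeds that of $\bar z^t$ by $\frac{1-\alpha}\alpha\sum a_k^2$. This quantity bounds $\bar v^t-v^t$, and it tends to zero by Lemma 7. ∎

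**Proposition 9 (Missing directions matter exactly above the threshold).** *Let $\alpha=0$, so that $v^t=0$. On the Galton–Watson tree, $v^*=0$ almost surely if $\lambda\le1$, and $\mathbb Ev^*\ge1-1/\lambda$ if $\lambda>1$.*

*Proof.* Put $\bar h^t=\bar v^t/(1-\bar v^t)$. By (2) and Jensen's inequality, $\mathbb E\bar h^1=\lambda/\kappa$ and $\mathbb E\bar h^{t+1}\le\lambda\mathbb E\bar h^t/(1+\kappa\mathbb E\bar h^t)$. For $\lambda\le1$, this forces $\mathbb E\bar h^t\to0$.

For $\lambda>1$, consider the martingale $m^R=(c\rho)^{-R}\sum_{|k|=R}\xi_k$. In expectation, there are $c^{2R-a}$ ordered pairs at depth $R$ whose last common ancestor has depth $a$. Each has correlation $\rho^{2(R-a)}$. Thus

$$\mathbb E\,\xi_om^R=1,\qquad\mathbb E(m^R)^2=\sigma_R^2:=\sum_{a=0}^R\lambda^{-a}\le\sigma^2:=\frac1{1-1/\lambda}.\tag{6}$$

The Cauchy–Schwarz inequality gives $1=(\mathbb E\,\bar z^Rm^R)^2\le\sigma^2\,\mathbb E\bar v^R$. ∎

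These results suggest measuring misalignment by the loss that no amount of depth can remove.

**Definition 10 (Cost of misalignment).** The cost of misalignment is $\Delta=\lim_tL_t-L^*$.

By Propositions 8 and 9,

$$\Delta=\mu(0)\ \mathbb E\,\frac{\log\big(1-\rho^2v_T^*(0)\,v^*_{T'}(0)\big)}{\log(1-\rho^2)},$$

and $\Delta>0$ if and only if $\mu(0)>0$ and $\lambda>1$. By Theorem 3, a nonlinearity cannot remove this cost. Our main result shows that additional features can.

**Theorem 11 (Linear encoders attain the optimal test loss).** *The infimum of $L(S)$ over all predictors converges to $L^*$. Moreover, let $\epsilon>0$.*

1. *If $\mu(0)=0$ or $\lambda\le1$, the linear auto-encoder of sufficiently large constant depth has limiting loss at most $L^*+\epsilon$.*
2. *If $\mu(0)>0$ and $\lambda>1$, every auto-encoder of constant depth has loss at least $L^*+\Delta-o(1)$. However, the columns of alignment zero can be replaced by spectral features, computed from $(A,X)$ in randomized polynomial time. A linear encoder of constant depth on the new features has loss at most $L^*+\epsilon+o(1)$.*

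To construct the features, assume $\lambda>1$. Put $\rho_n=\mathbb E[\langle u_1,u_2\rangle\mid\text{close}]$, which tends to $\rho$ by (3). Paths are always self-avoiding. For a constant $R$, let $P_{kk'}$ be the number of training paths of length $R$ from $k$ to $k'$, divided by $(c\rho_n)^R$. Let $M=P\Xi$, where $\Xi$ has rows $\xi_k$.

We cannot observe $M$, but we can estimate its Gram matrix. With $\Lambda=\lceil3\log n/\log\lambda\rceil$, put $N_{kk}=0$ and

$$N_{kk'}=\frac n{(c\rho_n)^\Lambda}\sum_{\text{paths}}\ \prod_{e\in\text{path}}\Big(A_e-\frac cn\Big),$$

where the sum runs over all paths of length $\Lambda$ from $k$ to $k'$ in the complete graph.

**Lemma 12.** *For $\lambda>1$ and fixed $R$, as $n\to\infty$,*

$$\frac{\mathbb E\|P\|_F^2}n\to\lambda^{-R},\qquad\frac{\mathbb E\|M\|_F^2}{ng}\to\sigma_R^2,\qquad\frac{\mathbb E\|N-MM^{\mathsf T}\|_F^2}{n^2g}\to\sigma^4-\sigma_R^4.$$

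*With high probability, $N$ can be computed up to Frobenius error $1$ in randomized polynomial time.*

The proof is in Appendix A. Let $H$ consist of the columns $PX_{\cdot l}/\sqrt{\alpha_l}$ with $\alpha_l>0$, and let $g_0$ be the number of remaining columns. The spectral features are a minimizer

$$U\in\operatorname*{argmin}_{U\in\mathbb R^{n\times g_0}}\|N-HH^{\mathsf T}-UU^{\mathsf T}\|_F,$$

which is given by scaled leading eigenvectors.

On the informative columns we use the encoder (2). On the other columns, a node $i$ whose $t$-ball is a tree gets the weight $\bar v_i^t(0)$ and the embedding

$$\sum_{|k|=t}a_k\,\frac{U_k-U_{k^-}/(c\rho)}{1-(c\rho)^{-2}}.\tag{7}$$

Here the ball is rooted at $i$, and the $a_k$ are the coefficients of Lemma 7 for $\alpha=0$. Note that $c\rho>1$. All other nodes get weight and embedding zero on these columns. This encoder is linear in $(X,U)$ and has depth $t$.

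*Proof of Theorem 11.* Everything except the performance of the last encoder follows from Theorems 3 and 5 and the formula for $\Delta$. Call a quantity *negligible* if it tends to zero in probability when $n\to\infty$ and then $R\to\infty$. Split $M$ into its informative columns $M_+$ and its other columns $M_0$.

*Step 1: $U$ approximates $M_0$ up to rotation.* We have $H=M_++PE$, where $E$ is independent of the graph and the positions and has independent centered Gaussian entries of bounded variance. Taking the expectation over $E$ gives

$$\mathbb E_E\|HH^{\mathsf T}-M_+M_+^{\mathsf T}\|_F^2=O\big(\|P\|_F^2\|M\|_F^2+g\|P\|_F^4+g^2\|P^{\mathsf T}P\|_F^2\big).$$

The last term is at most $n^{1+o(1)}$ by the degree bound. By Lemma 12 and Markov's inequality, $\|N-HH^{\mathsf T}-M_0M_0^{\mathsf T}\|_F/(n\sqrt g)$ is negligible. Since $U$ is a minimizer, so is $\|UU^{\mathsf T}-M_0M_0^{\mathsf T}\|_F/(n\sqrt g)$.

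We round as in Mao and Zhang (2024). The inequality of Powers and Størmer (1970) states that $\|G_1^{1/2}-G_2^{1/2}\|_F^2\le\|G_1-G_2\|_*$ for positive semidefinite matrices, where $\|\cdot\|_*$ is the nuclear norm. Take $G_1=UU^{\mathsf T}$ and $G_2=M_0M_0^{\mathsf T}$. For the best orthogonal $g_0\times g_0$ matrix $O$,

$$\|UO-M_0\|_F^2=\operatorname{tr}G_1+\operatorname{tr}G_2-2\|G_1^{1/2}G_2^{1/2}\|_*\le\|G_1^{1/2}-G_2^{1/2}\|_F^2\le\sqrt{2g}\,\|G_1-G_2\|_F.$$

So $\|UO-M_0\|_F^2/(ng)$ is negligible. The scores do not change if $U$ is replaced by $UO$, and we assume this has been done.

*Step 2: replacing $U$ by $M_0$.* For any $\delta'>0$, the fraction of nodes $k$ with $|U_k-(M_0)_k|>\delta'\sqrt g$ is negligible. The number of test edges with an endpoint within distance $t$ of a given node has bounded second moment. Indeed, all edges of a given connected graph on $r+1$ nodes are close with probability at most $p^r$. By Cauchy–Schwarz, the $\mathbb P_*$-probability that the $t$-ball of $i$ or $j$ contains an exceptional node tends to zero in the same iterated limit. The sizes of these balls are tight. For fixed $t$, replacing $U$ by $M_0$ therefore changes (7) at $i$ and $j$ by a negligible multiple of $\sqrt g$.

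*Step 3: the error on the tree.* After this replacement, the difference between (7) and $\bar z_i^t$ is a linear function of the positions in the $(t+R)$-ball. By Lemma 2, its squared norm divided by $g_0$ is within $o(1)$ of its variance in the scalar tree model. By Lemma 1, we may compute this variance on the Galton–Watson tree.

Let $m_k^R$ be the martingale from (6) for the subtree of $k$, and let $m_k$ be its $L^2$ limit. Let $M_k^R$ be the analogous sum over all nodes at distance $R$ from $k$. Then $M_o^R=m_o^R$, and for $k\ne o$,

$$M_k^R-\frac{M_{k^-}^{R-1}}{c\rho}=m_k^R-\frac{m_k^{R-2}}{(c\rho)^2}.$$

Condition on the shape of the first $t$ generations. By induction on $|k|$, each $M_k^R$ converges in $L^2$. The same identity then shows that (7) converges to $\sum a_km_k$. Its difference from $\bar z^t$ is $\sum a_k(m_k-\xi_k)$. Given also the positions in these generations, the summands are independent and centered. By (6), the mean square of the sum is $(\sigma^2-1)\sum a_k^2$. This tends to zero as $t\to\infty$ by Lemma 7.

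*Step 4: conclusion.* Apply Lemma 4 with $z^\circ=z^t$ on the informative columns and $z^\circ=\bar z^t$ on the others. Given $\delta$, choose $t$ and then $R$ large. By Steps 2 and 3, the hypothesis of the lemma holds with $\mathbb P_*$-probability at least $1-\delta-o(1)$. By Proposition 8, all weights converge to $v^*$ as $t\to\infty$. The limiting loss is therefore at most $L^*+O(\delta)$. ∎

## 5 Evaluation for large degrees

The formulas become explicit when the average degree is large. Then $\lambda\approx2c\log n/g$.

**Corollary 13.** *Let $c\to\infty$ with $\lambda$ fixed. Define $w_0(\alpha)=\alpha$ and*

$$\frac{w_{t+1}}{1-w_{t+1}}=\frac\alpha{1-\alpha}+\lambda w_t.$$

*Let $w_*(\alpha)$ be the largest fixed point, with $w_t(1)=w_*(1)=1$. Then*

$$L_t\to1-\sum_\alpha\mu(\alpha)w_t(\alpha)^2,\qquad L^*\to1-\sum_\alpha\mu(\alpha)w_*(\alpha)^2.$$

*Proof.* We have $\rho\to0$, so $J(v,v')\to\sum\mu(\alpha)v(\alpha)v'(\alpha)$ uniformly. The sum defining $h$ in (2) has variance at most $c\rho^4/\kappa^2\to0$. By induction, $v^t$ and $\bar v^t$ converge in probability to the iterates started at $\alpha$ and at $1$. For $\alpha>0$, both sequences of iterates tend to the unique fixed point, and $v^t\le v^*\le\bar v^t$. For $\alpha=0$, the upper iterates tend to $w_*=(1-1/\lambda)_+$, and Proposition 9 gives $\mathbb Ev^*\ge w_*$. In both cases $v^*\to w_*$ in probability. ∎

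**When features are noisy.** Take $\lambda=2$ and $\alpha_l=0.1$ for all $l$. The best encoder that ignores the graph puts a test edge at rank about $n^{0.99}$. No two-layer GCN gets below about $n^{0.86}$, and the linear encoder of depth two reaches this value. A deep linear encoder reaches about $n^{0.70}$, which no algorithm improves.

**When features miss directions.** Let a fraction $f$ of the columns be exact and the rest useless, as in the overlap experiment. Then $L_t=1-f$ at every depth, while

$$L^*\to(1-f)\big(1-(1-1/\lambda)_+^2\big).$$

For $\lambda\le1$, the graph adds nothing to the features at leading order. For $\lambda>1$, a local encoder that is confined to these features loses a constant amount.

**When there are no features.** For $\mu(0)=1$ and any fixed $c$, Theorem 11 and Proposition 9 give a sharp threshold. A limiting loss below $1$ is possible if and only if

$$c>1\quad\text{and}\quad\gamma<\frac2{\log\big(c/(c-1)\big)}.$$

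Whenever it is possible, it is possible in polynomial time.

## 6 Conclusion

On sparse geometric graphs of logarithmic dimension, the optimal test loss is determined by the degree, the dimension and the alignment of the features. Depth helps, and so does supplying the directions that the features miss. A nonlinear encoder does not. This confirms, for this model, the picture proposed by Klepper and von Luxburg.

The results concern the leading term of the loss, so a nonlinearity may still improve ranks by a factor $n^{o(1)}$. They use features that are linear in the positions and an embedding dimension equal to $g$. The optimal diffusion matrix is given explicitly and differs from the normalized adjacency matrix. Whether gradient descent on the reconstruction loss finds an equally good encoder remains open.

## A Proofs

This appendix proves Lemmas 1 and 12. Both use the fact that two caps hardly overlap.

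By (3), there is a constant $b<1$ with $\mathbb P(\langle u_1,u_2\rangle>b)\le n^{-10}$. Call two directions $u,u'$ *separated* if $\langle u,u'\rangle\le b$. A direction close to both then has inner product at least $\tau_n\sqrt{2/(1+b)}$ with $(u+u')/|u+u'|$. By (3) again, there is a constant $\delta_0\in(0,1)$ such that

$$\mathbb P(u_k\text{ is close to both }u\text{ and }u')\le p\,n^{-\delta_0}\quad\text{for all separated }u,u'.\tag{8}$$

*Proof of Lemma 1.* The number of nodes close to a given node is binomial with bounded mean. This gives the first claim, which also holds under $\mathbb P_*$ because $\mathbb P_*\le O(n)\,\mathbb P$. For the same reason, all pairs of directions are separated with high $\mathbb P_*$-probability.

Explore the two balls breadth-first, starting with $i$ and $j$ discovered. To process a node, test the undiscovered nodes one at a time for a training edge to it, and reveal the direction of each neighbor found. Stop if more than a fixed number $r$ of nodes are discovered or if two of them are not separated.

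Given the history, the direction of the next tested node has density at most $1+O(r/n)$. Its density is at least $1$ outside the caps of the nodes processed earlier. By (8), the test succeeds with probability $(1+o(1))c/n$. The probability that it finds a node close to a second discovered node is $O(rn^{-1-\delta_0})$. So the offspring numbers are asymptotically independent Poisson$(c)$ variables, and with high probability there are no further edges. Now let $r\to\infty$. The norms $|\xi_k|$ are independent of the graph, so the discovered nodes are typical with high probability. ∎

The *cycle rank* of a graph is its number of edges, minus its number of nodes, plus its number of components. Put $\delta_1=\delta_0/3$.

**Lemma 14 (Cycles are rare).** *Let $G$ be a graph on $O(\log n)$ nodes with maximum degree at most four, $e$ edges and cycle rank $\beta$. For large $n$,*

$$\mathbb P(\text{all edges of }G\text{ are training edges})\le2(c/n)^{e-\beta}n^{-\delta_1\beta}.$$

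*Proof.* Order the nodes so that, in each component, all but the first have an earlier neighbor. Then $e-\beta$ nodes have an earlier neighbor, and at least $\beta/3$ have two or more. Call a node *crowded* if it is not separated from some earlier node.

Fix the set of crowded nodes, and reveal the nodes in order with their coins. A node with an earlier neighbor contributes a factor at most $c/n$. If it has two earlier neighbors that are not crowded, it contributes at most $(c/n)n^{-\delta_0}$ by (8). A crowded node contributes at most $n^{-9}$, and it spoils the extra factor $n^{-\delta_0}$ for at most five nodes. Relative to $(c/n)^{e-\beta}n^{-\delta_1\beta}$, each crowded node thus gives a factor at most $n^{-9}(n/c)n^{5\delta_0}\le n^{-2}$. Summing over all sets of crowded nodes gives $(1+n^{-2})^{O(\log n)}\le2$. ∎

Let $\mathcal K$ be the integral operator on the sphere with kernel $\mathbf 1\{\langle u,u'\rangle\ge\tau_n\}/p-1$. We use standard facts about spherical harmonics (Atkinson and Han, 2012, Chapter 2). The harmonics of degree $r$ have dimension $d_r\le g^r$, with $d_1=g$. The normalized Gegenbauer polynomials are

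$$C_r(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,w\big)^r,$$

where $w$ is one coordinate of a uniform unit vector in $\mathbb R^{g-1}$. In particular $|C_r|\le1$. By the Funk–Hecke and addition formulas, $\mathcal K$ has the eigenvalues $\phi_r=\mathbb E[C_r(\langle u_1,u_2\rangle)\mid\text{close}]$ for $r\ge1$, with $\phi_1=\rho_n$. For $m\ge2$,

$$\mathcal K^m(u,u')=\sum_{r\ge1}d_r\phi_r^m\,C_r(\langle u,u'\rangle),\qquad\text{and}\qquad\sum_{r\ge1}d_r\phi_r^2\le\frac1p.$$

**Lemma 15 (Long paths see only linear functions).** *For large $n$ and all $m\ge\sqrt g$, we have $\sum_{r\ge2}d_r|\phi_r|^m\le\rho_n^m$. Hence $|\mathcal K^m(u,u')|\le2g\rho_n^m$ and $\operatorname{tr}\mathcal K^m=(g+O(1))\rho_n^m$.*

*Proof.* Fix $\rho<\rho'<\rho''<\sqrt\rho$. Let $s$ be the inner product of a close pair. By (3), there is an $a>0$ such that $s^2+(1-s^2)w^2>\rho'^2$ has probability at most $e^{-2ag}$. Thus $|\phi_r|\le\rho'^r+e^{-2ag}$.

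If $\rho'^r\ge e^{-ag}$, then $|\phi_r|\le\rho''^r$. These terms contribute at most $\sum_{r\ge2}(g\rho''^m)^r\le2g^2\rho''^{2m}\le\rho_n^m/2$. For the other terms, $|\phi_r|\le2e^{-ag}$. They contribute at most $p^{-1}(2e^{-ag})^{m-2}\le\rho_n^m/2$, because $p^{-1}=e^{O(g)}$. ∎

*Proof of Lemma 12.* Write $\lambda_n=c\rho_n^2$, so that $\lambda_n^\Lambda=n^{3+o(1)}$. The norms $|\xi_k|$ are independent of the directions and coins, and each term below contains at most four of them. Replacing them by $\sqrt g$ changes each term by a factor $1+o(1)$.

*The first two limits.* Both are sums over pairs of paths of length $R$ from a common node. By Lemma 14, pairs whose union contains a cycle contribute $O(n^{-\delta_1})$ after normalization. For $\|P\|_F^2$, only identical paths remain, and they give $\lambda^{-R}$. Along a tree of close pairs, directions at distance $m$ have expected inner product $\rho_n^m$. So for $\|M\|_F^2$, the pairs that share exactly their first $a$ edges give $\lambda^{-a}$, as in (6).

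*The third limit.* The diagonal entries contribute $n^{1+o(1)}$ by the degree bound, so it suffices to study the entry $(1,2)$. We consider two kinds of paths from $1$ to $2$ in the complete graph.

* A *long chain* has length $\Lambda$ and edge weights $A_e-c/n$.
* A *short chain* has length $2R+1$ and edge weights $A_e$, except for its middle edge $kk'$. This edge is *virtual* and has weight $(c\rho_n/n)\langle\xi_k,\xi_{k'}\rangle$.

The value of a chain of length $m$ is $n(c\rho_n)^{-m}$ times the product of its weights. The long chains sum to $N_{12}$. Let $\Gamma$ be the sum of the short chains. Then $\Gamma=\langle M_1,M_2\rangle$ unless the two nodes are within distance $2R$, which has probability $O(1/n)$. With the degree bound, this gives $\mathbb E(\Gamma-\langle M_1,M_2\rangle)^2=o(1)$. It remains to show that

$$\mathbb EN_{12}^2/g\to\sigma^4,\qquad\mathbb EN_{12}\Gamma/g\to\sigma_R^4,\qquad\mathbb E\Gamma^2/g\to\sigma_R^4.\tag{9}$$

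Overlay two chains, never identifying a virtual edge with another edge. The result is a connected multigraph. Let $e$ be its number of edges, $s$ the number of shared edges, and $\beta$ its cycle rank. The common part of the chains consists of $\beta+1$ paths, which may be single nodes. Between these, each chain has $\beta$ *private segments*, whose inner nodes have degree two.

Integrate over the inner nodes and coins of a private segment of length $m$ with end directions $u,u'$. In a long chain this gives $(c/n)^m\mathcal K^m(u,u')$. If the segment contains a virtual edge, it gives $(c\rho_n/n)^mg\langle u,u'\rangle$. Call a segment *removable* if it contains a virtual edge or has length at least $\sqrt g$. By Lemma 15, the factor of a removable segment is at most $2g(c\rho_n/n)^m$ in absolute value.

*Case $\beta=0$.* The chains are long and identical. They contribute at most $n\lambda_n^{-\Lambda}=o(1)$.

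*Case $\beta=1$.* The chains share their first $a$ and last $a'$ edges, and the private segments form a cycle of some length $m$. There are $(1+o(1))n^{a+a'+m-2}$ labelings. Each shared edge contributes $(c/n)(1+O(1/n))$. If the cycle has a virtual edge or $m\ge\sqrt g$, it contributes $(g+O(1))(c\rho_n/n)^m$. The total for given $a,a'$ is then

$$(1+o(1))\,g\,\lambda_n^{-a-a'}.$$

Otherwise both chains are long and $a+a'\ge\Lambda-\sqrt g$. Since $|\operatorname{tr}\mathcal K^m|\le1/p$, these terms sum to at most $n^{-2+o(1)}$. The range of summation is $a,a'\le R$ if a short chain is present, and $a+a'\le\Lambda-2$ otherwise. This gives the three limits in (9).

*Case $\beta\ge2$.* We show that these pairs contribute $o(1)$. Here $n^{o(\beta)}$ stands for $n^{\beta\,o(1)}$ with a uniform $o(1)$. An overlay is determined by the length, the orientation and the two starting places of each common path. So there are at most $(2(\Lambda+1)^3)^{\beta+1}=n^{o(\beta)}$ overlays of cycle rank $\beta$, each with at most $n^{e-\beta-1}$ labelings.

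Integrate out the removable segments and bound their factors as above. What remains is a graph with maximum degree at most four, say with $e'$ edges and cycle rank $\beta'$. At most $2\beta\sqrt g$ of its edges are private. Bound the absolute weight of a private edge by its adjacency indicator plus $c/n$, and that of a shared edge by its indicator plus $(c/n)^2$. Expand the product and apply Lemma 14. Since $c/n\le n^{-\delta_1}$, replacing an edge by the factor $c/n$ does not increase the bound of that lemma. The expectation of the remaining product is therefore at most

$$2^{2\beta\sqrt g+1}(1+c/n)^\Lambda\,(c/n)^{e'-\beta'}n^{-\delta_1\beta'}.$$

At the cost of another factor $n^{o(\beta)}$, we may attach a factor $\rho_n$ to every remaining private edge. All $e-s$ private edges then carry this factor. The contribution of one overlay is at most

$$\frac{n^2}{(c\rho_n)^{e+s}}\;n^{e-\beta-1}\,\rho_n^{e-s}\Big(\frac cn\Big)^{e-\beta'}n^{-\delta_1\beta'+o(\beta)}=\lambda_n^{-s}\,n^{1-\beta+(1-\delta_1)\beta'+o(\beta)}.$$

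Every private segment lies on a cycle, because the other chain joins its ends. If some segment is removable, then $\beta'\le\beta-1$, and the bound is at most $n^{-\delta_1(\beta-1)+o(\beta)}$. If none is removable, then both chains are long, $\beta'=\beta$ and $s\ge\Lambda-\beta\sqrt g$. The bound is then at most $n^{-2-\delta_1\beta+o(\beta)}$. In both cases it is at most $n^{-\delta_1\beta/2+o(\beta)}$. Summing over overlays and over $\beta\ge2$ gives $o(1)$, which proves (9).

*Computation.* We use color-coding (Alon et al., 1995), as do Hopkins and Steurer (2017). Color the nodes uniformly with $\Lambda+1$ colors. Dynamic programming sums over all paths with distinct colors in time $2^{\Lambda}n^{O(1)}=n^{O(1)}$. Each path has distinct colors with the same probability, which is at least $\exp(-\Lambda-1)$. Dividing by this probability gives an unbiased estimate of $N_{kk'}$. Its absolute value is at most

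$$\exp(\Lambda+1)\,\frac n{(c\rho_n)^\Lambda}\sum_{\text{paths}}\ \prod_{e\in\text{path}}\Big|A_e-\frac cn\Big|.$$

The edges of a path are independent, so this bound has expectation at most $\exp(\Lambda+1)(2/\rho_n)^\Lambda=n^{O(1)}$. With high probability it is polynomial in $n$ for all entries. By Chebyshev's inequality, an average over polynomially many colorings has Frobenius error at most $1$ with high probability. ∎
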